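# REDUCING CONDITIONAL TREATMENT EFFECT ESTIMATION TO GAUSSIAN WHITE NOISE: EXACT SMOOTHNESS CONDITIONS AND EFFICIENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Doubly robust kernel estimators of the conditional average treatment effect share an asymptotic variance that serves as a benchmark. We show that it is the noise level of the whole statistical problem. The effect is conditional on $k$ of $d$ covariates. The propensity score, the outcome regressions and the effect have Hölder smoothness $\alpha$, $\beta$ and $s$, with $s\ge\beta$ if $k=d$. We assume bounded outcomes, strict overlap, a covariate density bounded above and below, and positivity and Hölder continuity of the two functions that make up the benchmark. If $s>k/2$ and $\alpha+\beta>d/2$, the sample can be transformed, with vanishing error in total variation, into a Gaussian white noise observation of the effect function. Its noise level is observed and equals the benchmark times $1+o_p(1)$. If either inequality fails, no such transformation exists, even at a noise level larger by any constant factor. We also construct a reverse transformation around every sufficiently smooth law. Consequently, under the two inequalities, local minimax risks for every bounded loss, over perturbations of smoothness $\max(s,\beta)$, lie between white noise risks at noise levels arbitrarily close to the benchmark.

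*Key words and phrases:* Asymptotic efficiency, Conditional average treatment effect, Doubly robust estimation, Le Cam deficiency, White noise.

## 1. Introduction

The conditional average treatment effect (CATE) $\tau(x_1)$ describes how the effect of a treatment varies with a subvector $X_1$ of the covariates. Abrevaya, Hsu and Lieli (2015) estimated it by weighting, and Lee, Okui and Whang (2017) by smoothing the doubly robust score $\Psi$ of Robins, Rotnitzky and Zhao (1994). Ye, Guo and Zhu (2020) examined nine versions of the second approach. With correct nuisance models and a kernel $K_1$, all nine have the asymptotic variance
$$V_1(x_1)=v(x_1)\int K_1^2,\qquad v(x_1)=\frac{\operatorname{Var}(\Psi\mid X_1=x_1)}{f(x_1)},\tag{1.1}$$
where $f$ is the density of $X_1$. They rank estimators against this benchmark. The ranking, however, compares kernel estimators with a common bandwidth. Since $\tau(x_1)$ is not pathwise differentiable, the convolution theorem does not say whether $v$ is optimal.

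Later work provides Gaussian approximations for particular smoothers (Semenova and Chernozhukov (2021); Fan et al. (2022)) and comparisons with an oracle smoother (Kennedy (2023)). Minimax rates for particular losses are studied by Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). For the scalar average effect the theory goes beyond rates. Efficient estimation is possible when the nuisance smoothness satisfies $\alpha+\beta>d/2$ (Liu et al. (2017)), and root-$n$ estimation is impossible when $\alpha+\beta<d/2$ (Robins et al. (2009)).

For a function, the counterpart of an efficiency bound is a comparison with Gaussian white noise in Le Cam's sense, which covers all bounded losses at once. Such comparisons are known for regression and density estimation (Brown and Low (1996); Nussbaum (1996); Reiß (2008)). They extend to known non-Gaussian response families (Grama and Nussbaum (2002)) and to Gaussian errors with unknown variance (Carter (2007)). These results do not apply to CATE. The response $\Psi$ is unobserved, its nuisance functions may be estimable only slowly, and its distribution is unknown and possibly discrete.

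This paper establishes the comparison for CATE. Under the conditions of Section 2, the main findings are as follows.

- If $s>k/2$ and $\alpha+\beta>d/2$, the sample can be converted into white noise with drift $\tau$ and observed intensity $\{1+o_p(1)\}v/n$. No knowledge of the nuisance functions is used.
- Both inequalities are necessary. The conversion also fails on both boundaries.
- Around any sufficiently smooth law there is a family of laws, indexed by $\tau$, whose samples can be generated from white noise of intensity slightly below $v/n$. Thus $v$ is an efficiency bound for every bounded loss.

**Table 1.** Summary of the reduction to white noise

| | $\alpha+\beta>d/2$ | $\alpha+\beta\le d/2$ |
|---|---|---|
| $s>k/2$ | Possible at intensity $\{1+o_p(1)\}v/n$ | Impossible at intensity $O(1/n)$ |
| $s\le k/2$ | Impossible at intensity $O(1/n)$ | Impossible at intensity $O(1/n)$ |

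Two devices drive the proof. The first turns a sample from an unknown distribution into a normal vector with the same mean. It loses a vanishing fraction of the precision of the sample mean, and its error is smaller than any prescribed power of the sample size. The second uses nuisance estimates that have been made normal in this way. Their errors can be completed to independent noise, which removes the dependence caused by sharing one nuisance fit among many observations.

Several ingredients are borrowed. Lou, Bresler and Pananjady (2024) obtain reductions by correcting an exact signed kernel. Poisson products as unbiased estimators of exponentials appear in Beskos et al. (2006), and a recursion like (3.3) in Agarwal, Bullins and Hazan (2017). Fitting the two nuisance functions finely on separate samples follows Newey and Robins (2018). The negative results adapt constructions of Robins et al. (2009), Kennedy et al. (2024) and Brown and Zhang (1998). Localization by a pilot estimate follows Nussbaum (1996).

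Section 2 gives the framework, Section 3 the construction and Section 4 the theorems. Section 5 concludes, and Section 6 contains all proofs.

## 2. Framework and Notation

We observe $n$ independent copies of $W=(X,D,Y)$, with covariates $X\in[0,1]^d$, treatment $D\in\{0,1\}$ and outcome $Y$. Let $X_1$ consist of the first $k$ covariates, $1\le k\le d$. For $t=0,1$, put
$$D_t=1\{D=t\},\qquad p_t(X)=E(D_t\mid X),\qquad m_t(X)=E(Y\mid X,D=t).$$
Under unconfoundedness the CATE is $\tau(x_1)=E\{m_1(X)-m_0(X)\mid X_1=x_1\}$. Define
$$\Psi=\sum_{t=0}^1(2t-1)\Big[m_t(X)+\frac{D_t\{Y-m_t(X)\}}{p_t(X)}\Big],\qquad \sigma^2(x_1)=\operatorname{Var}(\Psi\mid X_1=x_1),\qquad v=\sigma^2/f .$$

For $s>0$, let $s'$ be the largest integer less than $s$. The Hölder norm $\|g\|_s$ is the maximum of the sup norms of the partial derivatives of order at most $s'$ and the $(s-s')$-Hölder constants of those of order $s'$.

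Fix $\alpha,\beta,s>0$, $L\ge5$ and an arbitrarily small $\gamma$ with $0<\gamma\le\min(\alpha,\beta,s,1)$. When $k=d$ we have $\tau=m_1-m_0$, and we then take $s\ge\beta$. The model $\mathcal P$ consists of the laws that satisfy the following conditions.

**(C1)** $|Y|\le L$, the density of $X$ lies in $[1/L,L]$, and $p_0,p_1\ge1/L$.

**(C2)** $\|p_1\|_\alpha$, $\|m_0\|_\beta$, $\|m_1\|_\beta$ and $\|\tau\|_s$ are at most $L$.

**(C3)** $\|f\|_\gamma\le L$, $\|\sigma^2\|_\gamma\le L$ and $\sigma^2\ge1/L$.

White noise with drift $\tau$ and intensity $u$ is the Gaussian process $Z(\psi)$, $\psi\in L^2[0,1]^k$, with mean $\int\psi\tau$ and covariance $\int\psi\psi'u$. We denote its law by $\mathcal G(\tau,u)$ and identify $Z$ with its coefficients in a fixed orthonormal basis. A *randomization* is a function of the observations and of auxiliary random numbers that does not depend on the unknown law. Total variation distance is written $\mathrm{TV}$.

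Constants $c,C$ and $O(\cdot)$ terms are uniform over the laws considered. An event has *overwhelming probability* if its failure probability is $O(n^{-A})$ for every $A$. We write $U\prec a_n$ if $|U|\le a_n\log^Cn$ with overwhelming probability.

## 3. Doubly Robust Reduction

Assume $s>k/2$ and $\alpha+\beta>d/2$. Choose exponents
$$\frac1{2(\alpha+\beta)}<\kappa_1<\frac1d,\qquad \frac1{2s}<\kappa_2<\frac1k,$$
and set $\ell=1/\lceil n^{\kappa_1}\rceil$, $h=1/\lceil n^{\kappa_2}\rceil$, $N=n\ell^d$ and $\rho=\ell^{\alpha+\beta}+h^s$. For a small enough $\kappa>0$, the number $\varepsilon=1/\lceil n^\kappa\rceil$ satisfies, for large $n$,
$$\min(N,nh^k)\ge\varepsilon^{-30},\qquad \max(\ell^\alpha,\ell^\beta,h^\gamma)\le\varepsilon^8,\qquad \sqrt n\,\rho\le\varepsilon.\tag{3.1}$$

We first define the map that produces normal vectors. Let $\phi$ be the standard normal density on $\mathbb R^q$, with $q$ fixed. For a finite list $y=(y_1,\dots,y_\nu)$ of vectors, put
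$$K_y=\prod_{i=1}^\nu(1-y_i\cdot\nabla)\,\phi.\tag{3.2}$$
This function integrates to one but may be negative. Lemma 1 supplies a probability density $\widetilde K_y$ close to it.

Given $T_1,\dots,T_M\in\mathbb R^q$, let $B=(1-\varepsilon)M$ and $y_i=\sqrt M\,T_i1\{|T_i|\le1/\varepsilon\}/B$. Draw $\nu\sim\text{Poisson}(B)$. If $\nu\le M$, draw $\xi$ from $\widetilde K_{(y_1,\dots,y_\nu)}$, and otherwise put $\xi=0$. Define
$$\mathsf N(T_1,\dots,T_M)=\xi/\sqrt M.$$

**Step 1 (normal nuisance estimates).** Use the first $\lceil\varepsilon n\rceil$ observations. Divide $[0,1]^d$ into cubes of side $\ell$, called *cells*. In each cell let $z=z(X)$ be the vector of monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$, in coordinates that map the cell onto the unit cube.

A *run* feeds $\lceil\log^2n\rceil$ unused observations of the cell to the recursion
$$u_0=0,\qquad u_i=(I-\lambda D_{ti}z_iz_i^\top)u_{i-1}+\lambda\zeta_i,\qquad \lambda=1/\dim z.\tag{3.3}$$
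Denote the expectation of the last iterate by $a_t$ when $\zeta_i=z_i$, and by $b_t$ when $\zeta_i=D_{ti}Y_iz_i$. An *estimate* of $a_t$ or $b_t$ is the average of the last iterates of $\lceil\varepsilon^{10}N\rceil$ runs.

From disjoint observations, compute pilot estimates $\hat a_t,\hat b_t$ and $\varepsilon^{-7}$ further sets of estimates $a_t',b_t'$. With $\delta=\varepsilon^{-6}N^{-1/2}$, each further set gives the vector
$$\Big(\frac{a_t'-\hat a_t}{\delta},\ \frac{b_t'-\hat b_t}{\delta},\ \frac{(a_t'-\hat a_t)\otimes(b_t'-\hat b_t)}{\delta^2}\Big)_{t=0,1}.\tag{3.4}$$
Given the pilots, its mean is the same expression with $a_t,b_t$ in place of $a_t',b_t'$. Stack these means over all cells into a vector $\vartheta$.

In each cell, apply $\mathsf N$ to the vectors (3.4) and add independent $\mathcal N(0,(1-\varepsilon^7)I)$ noise. Stack the results into $\hat\vartheta$.

**Step 2 (completing the noise).** Using the coefficients of the cell that contains $X$, define
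$$\Psi^*=\sum_t(2t-1)\{z^\top b_t+D_t\,z^\top a_t\,(Y-z^\top b_t)\}.$$
Define $\hat\Psi$ in the same way from the pilots. Expanding the product gives the exact identity
$$\Psi^*=\hat\Psi+U^\top\vartheta.\tag{3.5}$$
The vector $U$ is observable. It vanishes outside the coordinates of the cell containing $X$, where it equals
$$\Big((2t-1)\big(\delta D_t(Y-z^\top\hat b_t)z,\ \ \delta(1-D_tz^\top\hat a_t)z,\ \ -\delta^2D_t\,z\otimes z\big)\Big)_{t=0,1}.$$

Now take the remaining observations. Divide $[0,1]^k$ into cubes of side $h$, called *bins*. In each bin let $e=e(X_1)$ be a basis of the polynomials of degree less than $s$, orthonormal for the uniform law on the bin. Group the observations of each bin, in their original order, into *batches* of size $G=\varepsilon^{-16}$, and discard the remainder.

For a batch let $Q=G^{-1}\sum_ie_ie_i^\top$. Put $w_i=Q^{-1}e_i$ if $\|Q-I\|\le\varepsilon^2$, and $w_i=0$ otherwise. Stack the vectors $G^{-1/2}\sum_iw_i\Psi_i^*$ over all batches into $T^*$, and define $\hat T$ likewise from $\hat\Psi$. By (3.5),
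$$T^*=\hat T+\Gamma\vartheta,\qquad \Gamma=G^{-1/2}\sum_i\bar w_iU_i^\top,$$
where $\bar w_i$ is $w_i$ placed in the coordinates of its batch. With an independent standard normal vector $\zeta$, compute
$$\widetilde T=\hat T+\Gamma\hat\vartheta+(\varepsilon^2I-\Gamma\Gamma^\top)^{1/2}\zeta.\tag{3.6}$$

**Step 3 (white noise).** The vector $\widetilde T$ has one block for each batch. In bin $j$, let $\bar T_j$ be the mean of the first $\varepsilon^{-6}$ blocks, and let $\hat\sigma_j^2$ be $1+4\varepsilon$ times the sample variance of their first coordinates.

Subtract $\bar T_j$ from the other $M_j$ blocks, divide them by $\hat\sigma_j$ and apply $\mathsf N$. Call the result $\mathsf N_j$, and put
$$\hat\theta_j=G^{-1/2}(\bar T_j+\hat\sigma_j\mathsf N_j),\qquad \hat v=\frac{nh^k\hat\sigma_j^2}{GM_j}\ \text{ on bin } j.$$
Let $\Pi$ be the $L^2$ projection onto the functions that are polynomials of degree less than $s$ on each bin. Draw $Z'\sim\mathcal G(0,\hat v/n)$, and return $\hat v$ together with
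$$Z(\psi)=\sum_j\int_{\text{bin }j}\psi\,e^\top\hat\theta_j+Z'(\psi-\Pi\psi).\tag{3.7}$$
If some instruction cannot be carried out, for example because $\|\Gamma\|>\varepsilon$, return $\hat v=1$ and $Z=0$.

## 4. Asymptotic Properties

### 4.1 The Cases With Sufficient Smoothness

**Theorem 1.** *Suppose $s>k/2$ and $\alpha+\beta>d/2$. Let $(\hat v,Z)$ be the output of Section 3, and let $Z^\circ$ have conditional law $\mathcal G(\tau,\hat v/n)$ given $\hat v$. Then, for every $P\in\mathcal P$,*
$$P\big(\|\hat v/v-1\|_\infty>Cn^{-\kappa}\big)\le Cn^{-\kappa},\qquad \mathrm{TV}\big\{\mathcal L(\hat v,Z),\ \mathcal L(\hat v,Z^\circ)\big\}\le Cn^{-\kappa}.$$

**Remark 1.** Take a bounded kernel $K_1$ with compact support, an interior point $x_1$ and a bandwidth $h_1\to0$. Up to the error in Theorem 1, $Z[h_1^{-k}K_1\{(\cdot-x_1)/h_1\}]$ is conditionally normal around the smoothed CATE, with variance $\{V_1(x_1)+o_p(1)\}/(nh_1^k)$. This recovers (1.1).

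Because the approximation is in total variation, it holds jointly over points, kernels and bandwidths, and for every statistic of $(\hat v,Z)$. Any test or confidence set that is valid in white noise of known intensity is therefore valid for CATE, with an additional error $O(n^{-\kappa})$ uniformly over $\mathcal P$. This includes multiscale and shape-constrained procedures.

**Remark 2.** The nuisance functions need not be estimable at rate $n^{-1/4}$. For $d=4$, $k=1$ and $\alpha=\beta=s=1.1$, their minimax rates are about $n^{-0.18}$, and Theorem 1 applies.

An estimated intensity cannot be avoided. White noise laws with different intensities are mutually singular, so they reveal their intensity exactly, while a sample does not reveal $v$.

### 4.2 The Cases With Insufficient Smoothness

**Theorem 2.** *Suppose $s\le k/2$ or $\alpha+\beta\le d/2$. Then, for every constant $u>0$,*
$$\liminf_{n\to\infty}\ \inf_Z\ \sup_{P\in\mathcal P}\mathrm{TV}\{\mathcal L_P(Z),\ \mathcal G(\tau_P,u/n)\}>0,$$
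*where the infimum is over all randomizations of the sample.*

**Remark 3.** Since $v\le L^2$, adding noise to an output as in Theorem 1 gives the constant intensity $2L^2/n$. Hence the conclusion of Theorem 1, even with $o(1)$ in place of $Cn^{-\kappa}$, can be achieved **if and only if $s>k/2$ and $\alpha+\beta>d/2$**. A single loss may need less nuisance smoothness to attain its regression rate; see Kennedy et al. (2024).

### 4.3 A Further Study: The Reverse Reduction

Call $P_0$ *regular* if it meets two requirements. First, it satisfies (C1)–(C3) with some $L'<L$ in place of $L$. Second, the density of $X$, the propensity score and the functions $E(Y^i\mid X,D=t)$, $i\le3$, have finite $\|\cdot\|_\beta$ norm.

Let $\Psi_0,\tau_0,\sigma_0^2,v_0$ be the quantities of Section 2 under $P_0$. For a small function $g$ on $[0,1]^k$, define
$$dP_g=\{1+g(X_1)S\}\,dP_0,\qquad S=\frac{\Psi_0-\tau_0(X_1)}{\sigma_0^2(X_1)}.$$
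Write $\bar s=\max(s,\beta)$.

**Theorem 3.** *Let $P_0$ be regular and $\bar s>k/2$. For every $\eta\in(0,1)$ there is $r>0$ with the following properties.*

1. *If $\|g\|_{\bar s}\le r$, then $P_g\in\mathcal P$, its CATE is exactly $\tau_0+g$, and $v_{P_g}\le(1+\eta)v_0$.*
2. *There is a randomization, depending on $P_0$ but not on $g$, that takes $\mathcal G\{\tau_0+g,(1-\eta)v_0/n\}$ to within $o(1)$ of $P_g^n$ in total variation, uniformly over $\|g\|_{\bar s}\le r$.*

### 4.4 A Summary on Efficiency

Take $P_0,\eta,r$ as in Theorem 3. Let $\mathcal T_n$ be any nonempty subset of $\{\tau_0+g:\|g\|_{\bar s}\le r\}$. Consider any loss with values in $[0,1]$ that depends on the law only through $\tau$. The loss and the action space may change with $n$, and decision rules may be randomized.

Let $R_n$ be the minimax risk based on the sample, over
$$\{P\in\mathcal P:\ \tau_P\in\mathcal T_n,\ v_P\le(1+\eta)v_0\}.$$
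Let $R_n^{\mathcal G}(u)$ be the minimax risk over $\mathcal T_n$ based on $\mathcal G(\tau,uv_0/n)$.

**Theorem 4.** *If $s>k/2$, $\alpha+\beta>d/2$ and $P_0$ is regular, then*
$$R_n^{\mathcal G}(1-\eta)-o(1)\ \le\ R_n\ \le\ R_n^{\mathcal G}(1+2\eta)+o(1),$$
*uniformly over all such sets and losses.*

**Remark 4.** The nuisance functions in $R_n$ need not be close to those of $P_0$. If $s\ge\beta$, the set $\mathcal T_n$ may be a full Hölder neighbourhood of $\tau_0$. If $\beta>s$, the lower bound covers only perturbations of smoothness $\beta$. This is compatible with the ranking in Ye, Guo and Zhu (2020), where restrictive outcome models give variances below $V_1$. Such models exclude the laws $P_g$.

## 5. Conclusion

Under (C1)–(C3), an observational study can be reduced to white noise for the CATE exactly when $s>k/2$ and $\alpha+\beta>d/2$. The noise level is the one behind the doubly robust variance $V_1$, and it is locally optimal for all bounded losses in the sense of Theorem 4.

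The comparison allows a factor arbitrarily close to one in the intensity. We do not claim that the Le Cam distance at exactly the intensity $v/n$ tends to zero. The exponent $\kappa$ is small, so the construction describes what is attainable asymptotically and is not proposed for moderate samples.

## 6. Supplementary Material

### 6.1 Technical Lemmas

Throughout this subsection $q$ is fixed, $\varepsilon=1/\lceil n^\kappa\rceil$ and $n$ is large. The imaginary unit is $\mathrm i$.

**Lemma 1.** *For every $A>0$ there is a rule that assigns a probability density $\widetilde K_y$ to each list $y$ and has the following property. Let the $y_i$ be i.i.d., with $|y_i|\le\varepsilon^2$ and $B\,Ey_1y_1^\top\preceq(1-2\varepsilon)I$. Let $\nu$ be either an independent Poisson$(B)$ variable or the integer $B$. Then*
$$E\|K_y-\widetilde K_y\|_\infty=O(n^{-A}).$$

**Proof.** The Fourier transform of (3.2) is
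$$F_y(\omega)=e^{-|\omega|^2/2}\prod_i(1+\mathrm i\,\omega\cdot y_i).$$
For both choices of $\nu$,
$$E|F_y(\omega)|^2\le\exp\{-|\omega|^2+BE(\omega\cdot y_1)^2\}\le e^{-2\varepsilon|\omega|^2}.\tag{6.1}$$
Call a list *good* if $\max_i|y_i|\le\varepsilon^2$ and $\Omega:=I-\sum_iy_iy_i^\top\succeq\varepsilon I$.

*Bad lists.* Each entry of $\sum_iy_iy_i^\top$ has summands bounded by $\varepsilon^4$ and variance at most $BE|y_1|^4\le q\varepsilon^4$. Bernstein's inequality, which also holds for Poisson sums, shows that the list is bad with probability at most $Ce^{-c/\varepsilon^2}$. For bad lists put $\widetilde K_y=\phi$. By Fourier inversion, (6.1) and the Cauchy–Schwarz inequality, they contribute at most $C\varepsilon^{-q/2}e^{-c/\varepsilon^2}$.

*Good lists.* For real $x$ let
$$\chi(x)=\frac{\log(1+\mathrm ix)-\mathrm ix-x^2/2}{x^2},\qquad \chi(0)=0.$$
This function is smooth, its derivatives of every order are bounded, and $\operatorname{Re}\chi\le0$. With $\mu=\sum_iy_i$,
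$$F_y(\omega)=e^{\mathrm i\omega\cdot\mu-\omega^\top\Omega\omega/2}H(1),\qquad H(u)=\exp\Big\{\sum_i(\omega\cdot y_i)^2\chi(u\,\omega\cdot y_i)\Big\}.$$
We have $H(0)=1$ and $|H|\le1$. Since $\sum_i(\omega\cdot y_i)^2\le|\omega|^2$, the $j$th derivative of the exponent is at most $C_j\varepsilon^{2j}|\omega|^{j+2}$ in modulus. The chain rule gives
$$|H^{(j)}(u)|\le C_j\varepsilon^{2j}(1+|\omega|)^{3j},\qquad j\ge1.$$
Moreover, $H^{(j)}(0)$ is a polynomial in $\mathrm i\omega$ of degree at most $3j$. It has no constant term, and its coefficients are real and $O(\varepsilon^{2j})$.

Expand $H(1)$ around $u=0$ with a remainder of order $R$, and invert the Fourier transform. Since $\Omega\succeq\varepsilon I$, this yields
$$\|K_y-\phi_{\mu,\Omega}(1+\Delta)\|_\infty\le C\varepsilon^{2R}\int e^{-\varepsilon|\omega|^2/2}(1+|\omega|)^{3R}d\omega\le C\varepsilon^{(R-q)/2}.$$
Here $\phi_{\mu,\Omega}$ is the $\mathcal N(\mu,\Omega)$ density, and $\Delta$ is a real polynomial with $\int\phi_{\mu,\Omega}\Delta=0$.

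Put $x=\Omega^{-1/2}(\xi-\mu)$. A derivative of $\phi_{\mu,\Omega}$ of order $l$ is bounded by $C\varepsilon^{-l/2}(1+|x|)^l\phi_{\mu,\Omega}$. Hence
$$|\Delta(\xi)|\le C\varepsilon^{1/2}(1+|x|)^{3R}.$$
So $1+\Delta$ can be negative only where $1+|x|\ge c\varepsilon^{-1/(6R)}$. Both the supremum and the integral of the negative part of $\phi_{\mu,\Omega}(1+\Delta)$ are therefore smaller than every power of $\varepsilon$. The positive part is bounded by $C\varepsilon^{-q/2}$.

Let $\widetilde K_y$ be this positive part, normalized to integrate to one. Choosing $R$ with $\kappa(R-q)/2\ge A$ proves the lemma. $\square$

The map $\mathsf N$ uses Lemma 1 with $A=3+\kappa q$.

**Lemma 2.** *Let $\varepsilon^{-7}\le M\le n$. Let $T_1,\dots,T_M$ be i.i.d., with $ET_1T_1^\top\preceq(1-3\varepsilon)I$ and with $|T_1|\le1/\varepsilon$ with overwhelming probability. Then the law of $\mathsf N(T_1,\dots,T_M)$ is within $O(n^{-3})$ of $\mathcal N(ET_1,I/M)$ in total variation.*

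**Proof.** Truncation decreases the second moment matrix. By the Cauchy–Schwarz inequality, it changes the mean by less than every power of $1/n$. So assume $|T_i|\le1/\varepsilon$. Then $|y_i|\le\varepsilon^2$ and
$$B\,Ey_1y_1^\top\preceq\frac{1-3\varepsilon}{1-\varepsilon}I\preceq(1-2\varepsilon)I.$$
Also $P(\nu>M)\le e^{-c\varepsilon^2M}$. We may therefore act as if infinitely many $T_i$ were available, in which case $\xi$ has density $E\widetilde K_y$.

The Poisson product formula gives
$$EF_y(\omega)=\exp(-|\omega|^2/2+\mathrm iB\,\omega\cdot Ey_1).$$
Thus $EK_y$ is exactly the $\mathcal N(\sqrt M\,ET_1,I)$ density, with (6.1) justifying the exchange of integrals.

The total variation distance equals $\int(EK_y-E\widetilde K_y)_+$. On the ball of radius $1/\varepsilon$ around $\sqrt M\,ET_1$, Lemma 1 bounds this integral by $C\varepsilon^{-q}n^{-A}=O(n^{-3})$. Outside the ball it is bounded by the normal tail. $\square$

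**Lemma 3.** *Let $P$ be a known law and $y(W)\in\mathbb R^q$ a known function with*
$$E_Py=0,\qquad |y|\le\varepsilon^2,\qquad M\,E_Pyy^\top\preceq(1-2\varepsilon)I.$$
*For each fixed $C_0$ there is a randomization that takes $\mathcal N(\theta,I)$ to within $O(n^{-3})$ of $\{(1+\theta\cdot y)P\}^M$ in total variation, for all $|\theta|\le C_0\sqrt{\log n}$.*

**Proof.** Put $y_i=y(W_i)$ for $i\le M$, and let $E$ refer to $P^M$. Given the input $\xi$, draw $(W_1,\dots,W_M)$ from the density $\widetilde K_y(\xi)/E\widetilde K_y(\xi)$ relative to $P^M$. If the denominator vanishes, use $P^M$.

We have $EK_y=\phi$, and
$$\int\frac{K_y(\xi)}{\phi(\xi)}\,\phi(\xi-\theta)\,d\xi=e^{-|\theta|^2/2}F_y(-\mathrm i\theta)=\prod_i(1+\theta\cdot y_i).$$
The right side is the target density. The $L^1$ error is therefore at most
$$\int\Lambda(\xi)\phi(\xi-\theta)\,d\xi,\qquad \Lambda(\xi)=E\Big|\frac{\widetilde K_y(\xi)}{E\widetilde K_y(\xi)}-\frac{K_y(\xi)}{\phi(\xi)}\Big|.$$

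For $u\in\mathbb R^q$, the function $e^{u\cdot\xi}K_y(\xi)$ has Fourier transform $F_y(\omega-\mathrm iu)$. Since $Ey_1=0$,
$$E|F_y(\omega-\mathrm iu)|^2=e^{|u|^2-|\omega|^2}\{1+E(u\cdot y_1)^2+E(\omega\cdot y_1)^2\}^M\le e^{2|u|^2-2\varepsilon|\omega|^2}.$$
Inverting and taking $u=\xi/2$ gives $E|K_y(\xi)|\le C\varepsilon^{-q/2}e^{-|\xi|^2/4}$. Hence $\Lambda(\xi)\le C\varepsilon^{-q/2}e^{|\xi|^2/4}$, and the region $|\xi|>C_1\sqrt{\log n}$ contributes $O(n^{-3})$ for a large $C_1$.

On the remaining region $\phi\ge n^{-C}$ and $\Lambda\le2E\|K_y-\widetilde K_y\|_\infty/\phi$. Lemma 1 with a large enough $A$ completes the proof. $\square$

### 6.2 Proof of Theorem 1

Randomizations do not increase total variation. We may therefore replace an intermediate output by an ideal one, at the cost of their distance. Condition throughout on the cell labels of the first subsample and the bin labels of the second.

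*Step 1.* With overwhelming probability, every cell receives at least $c\varepsilon N$ observations of the first subsample. The step needs only $O(\varepsilon^3N\log^2n)$ of them.

By (C1), $\Sigma=E(D_tzz^\top\mid\text{cell})$ has eigenvalues in $[c,C]$. Each matrix $I-\lambda D_{ti}z_iz_i^\top$ is a contraction, so $|u_i|\le Ci$. By independence,
$$Eu_i=\{I-(I-\lambda\Sigma)^i\}\Sigma^{-1}E\zeta_1.$$
The vector $\Sigma^{-1}E\zeta_1$ is the least squares coefficient of $1/p_t$ or of $m_t$ on $z$, with weight $p_t$. Comparing it with the Taylor coefficients shows that, on the cell,
$$|z^\top a_t-1/p_t|\le C\ell^\alpha,\qquad |z^\top b_t-m_t|\le C\ell^\beta.\tag{6.2}$$
The doubly robust identity reads
$$E(\Psi^*\mid X)=m_1-m_0+\sum_t(2t-1)(p_tz^\top a_t-1)(m_t-z^\top b_t).$$
Consequently
$$|E(\Psi^*\mid X_1)-\tau(X_1)|\le C\ell^{\alpha+\beta},\qquad |\Psi^*-\Psi|\le C\varepsilon^8.\tag{6.3}$$

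By Hoeffding's inequality, each estimate has error $\prec\varepsilon^{-5}N^{-1/2}=\varepsilon\delta$. Condition on pilots that satisfy this bound. In each cell the vectors (3.4) are then i.i.d., bounded by a power of $n$, and $\prec\varepsilon$. Lemma 2 therefore applies in every cell.

The cells are independent and number at most $n$. At a cost of $O(n^{-2})$, we may assume that $\hat\vartheta\sim\mathcal N(\vartheta,I)$, independently of the second subsample.

*Step 2.* By (3.1), $\delta\le\varepsilon^9$. The pilot bounds and (6.2) give
$$|U_i|\le C\delta,\qquad |E(U_i\mid X_i)|\le C\delta\varepsilon^8,\qquad |w_i|\le C.$$
To bound $\Gamma$, condition also on all covariates of the second subsample. With overwhelming probability each cell contains at most $CN$ of them, and each batch contains $G$.

For unit vectors $x,x'$, the block structure gives
$$\sum_i(x^\top\bar w_i)^2\le CG,\qquad \sum_i\{E(U_i\mid X_i)^\top x'\}^2\le CN\delta^2\varepsilon^{16}.$$
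By the Cauchy–Schwarz inequality, $\|E\Gamma\|\le C\sqrt N\delta\varepsilon^8=C\varepsilon^2$.

For the centered part we use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Let $\Xi_i$ be independent centered $d_1\times d_2$ matrices with $\|\Xi_i\|\le R$, and let $V$ be the larger of $\|\sum_iE\Xi_i\Xi_i^\top\|$ and $\|\sum_iE\Xi_i^\top\Xi_i\|$. Then
$$P\Big(\Big\|\sum_i\Xi_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big).$$

Take $\Xi_i=G^{-1/2}\bar w_i\{U_i-E(U_i\mid X_i)\}^\top$. Then $R\le C\delta$ and $d_1+d_2\le Cn$. The first variance matrix is block diagonal over batches, with norm at most $C\delta^2$. The second is block diagonal over cells, with norm at most $C\delta^2N/G=C\varepsilon^4$. Hence $\|\Gamma\|\prec\varepsilon^2$, and $\|\Gamma\|\le\varepsilon$ with overwhelming probability.

On this event, (3.6) gives
$$\widetilde T-T^*=\Gamma(\hat\vartheta-\vartheta)+(\varepsilon^2I-\Gamma\Gamma^\top)^{1/2}\zeta.$$
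Given the pilots and the entire second subsample, the right side is exactly $\mathcal N(0,\varepsilon^2I)$. We may thus replace $\widetilde T$ by $T^*+\varepsilon\zeta'$, with $\zeta'$ standard normal and independent of the data.

The function $\Psi^*$ depends only on $P$ and $n$, and not on the pilots. Given the bin labels alone, the blocks of $T^*+\varepsilon\zeta'$ are therefore independent, and they are identically distributed within each bin.

*Step 3.* Let $x_j$ be the center of bin $j$, let $\sigma_j^2=\sigma^2(x_j)$, and let $e^\top\theta_j$ be the Taylor polynomial of $\tau$ at $x_j$. By (6.3), (C2) and (C3), on this bin
$$E(\Psi^*\mid X_1)=e^\top\theta_j+O(\rho),\qquad \operatorname{Var}(\Psi^*\mid X_1)=\sigma_j^2+O(\varepsilon^8).$$
Since $EQ=I+O(h^\gamma)$, we have $\|Q-I\|\prec\varepsilon^8$. So $w_i=Q^{-1}e_i$ with overwhelming probability.

On that event, given the values of $X_1$ in its batch, a block $T$ has mean $\sqrt G\{\theta_j+O(\rho)\}$ and covariance $\sigma_j^2I+O(\varepsilon^2)$. Since $G\rho^2\le\varepsilon^2$, we obtain
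$$ET=\sqrt G\{\theta_j+O(\rho)\},\qquad \operatorname{Cov}T=\sigma_j^2I+O(\varepsilon^2),\qquad T-ET\prec1.$$
The last bound follows from Hoeffding's inequality and the normal tail.

Now apply Hoeffding's inequality to the first $\varepsilon^{-6}$ blocks, after truncating $T-ET$ at a power of $\log n$. With overwhelming probability,
$$|\bar T_j-ET|\le\varepsilon^2,\qquad \hat\sigma_j^2=(1+4\varepsilon)\sigma_j^2+O(\varepsilon^2).$$
Also $GM_j=nh^kf(x_j)\{1+O(\varepsilon)\}$ with overwhelming probability. Together these give $\|\hat v/v-1\|_\infty\le C\varepsilon$, which is the first claim.

Condition on these first blocks, so that $\hat v$ is fixed. The remaining standardized blocks are $\prec1$. Their second moment matrix is at most $\{1-4\varepsilon+O(\varepsilon^2)\}I\preceq(1-3\varepsilon)I$, and $M_j\ge\varepsilon^{-7}$. By Lemma 2, at a total cost of $O(n^{-2})$, the $\hat\theta_j$ are independent with laws
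$$\mathcal N\Big(G^{-1/2}ET,\ \frac{\hat v(x_j)}{nh^k}I\Big).$$

Because $\hat v$ is constant on each bin, (3.7) then has the law $\mathcal G(\tau^\circ,\hat v/n)$, where $\tau^\circ=G^{-1/2}e^\top ET$ on each bin. We have $\|\tau^\circ-\tau\|_\infty\le C\rho$. Its total variation distance from $\mathcal G(\tau,\hat v/n)$ is at most
$$\Big\{n\int(\tau^\circ-\tau)^2/\hat v\Big\}^{1/2}\le C\sqrt n\,\rho\le C\varepsilon.$$
This proves the second claim. $\square$

### 6.3 Proof of Theorem 2

Fix a large number $K$. In each scenario, divide the relevant unit cube into $J$ equal cubes, with $J\ge Kn$ and $J/n\to K$.

Let $\psi$ be a smooth function supported inside the unit cube, with $0\le\psi\le1$ and $\psi=1$ on a set of measure at least $1-1/K$. Let $\psi_j$ be its copy in cube $j$. For independent fair signs $\lambda_j$, put $g_\lambda=\sum_j\lambda_j\psi_j$.

Write $\bar D=2D-1$ and let $Y\in\{-1,1\}$. The small constant $c_1\le1$ may depend on $K$, while $C$ and $c_u$ do not.

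**Scenario 1: $\alpha+\beta\le d/2$.** Work on $[0,1]^d$. Put
$$c_n=c_1J^{-\alpha/d},\qquad d_n=c_1J^{\alpha/d-1/2}\le c_1J^{-\beta/d}.$$
Then $\sqrt n\,c_nd_n\to\Delta:=c_1^2K^{-1/2}$. For $\iota=\pm1$, let $X$ be uniform and
$$E(\bar D\mid X)=c_ng_\lambda(X),\qquad E(Y\mid X,D)=\iota\{d_ng_\lambda(X)-c_nd_n\bar D\}.$$

The CATE is the constant $-2\iota c_nd_n$. The function $\sigma^2$ is close to $4$, and it is an average of a smooth function of $(c_ng_\lambda,d_ng_\lambda)$. Since $\gamma\le\min(\alpha,\beta)$, these laws lie in $\mathcal P$ for small $c_1$ and large $n$. Let $Q_\iota$ be the law of the sample, averaged over $\lambda$.

Given the covariates, the cubes are independent under $Q_\iota$. Relative to fair signs, cube $j$ with $l$ observations has the likelihood
$$q_\iota=\frac12\sum_{\lambda=\pm1}\prod_{i=1}^l\{1+c_n\lambda\psi_j(X_i)\bar D_i\}\{1+\iota d_n\lambda\psi_j(X_i)Y_i-\iota c_nd_n\bar D_iY_i\}.$$
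For $l=1$ this equals $1+\iota c_nd_n\bar DY\{\psi_j^2(X)-1\}$.

For $l\ge2$, expand the product into $6^l$ terms. Only terms that are odd in $\iota$ and even in $\lambda$ contribute to $q_1-q_{-1}$, and each of them contains the factor $c_nd_n$. Also $q_\iota\ge2^{-l}$ for large $n$. The squared Hellinger distance in this cube is therefore at most $4\cdot72^l(c_nd_n)^2$.

Squared Hellinger distance is subadditive over independent components. Summing over the cubes and averaging over the covariates gives
$$\mathrm{TV}(Q_1,Q_{-1})^2\le C(c_nd_n)^2\Big\{\frac nK+J\sum_{l\ge2}\frac{(72n/J)^l}{l!}\Big\}\le\frac{C\Delta^2}K+o(1).$$

The two target white noise laws do not depend on $\lambda$. Their distance tends to $2\Phi(2\Delta/\sqrt u)-1\ge c_u\Delta$, where $\Phi$ is the normal distribution function. By the triangle inequality, the maximal error of any randomization is at least
$$\tfrac12(c_u-CK^{-1/2})\Delta-o(1).$$
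For large $K$ this is bounded away from zero.

**Scenario 2: $s\le k/2$.** Work on $[0,1]^k$. Put $c_n=c_1J^{-1/2}$ and $g=c_ng_\lambda$. Then $\|g\|_s$ is small, and $\sqrt n\,c_n\to\Delta:=c_1K^{-1/2}$.

Start from a base law with uniform $X$ and an independent fair $\bar D$, and multiply its density by $1+g(X_1)S$, as follows.

- If $k=d$, let $Y$ be an independent fair sign and $S=\bar DY$. Then $m_t=(2t-1)g$, $\tau=2g$ and $\sigma^2=4(1-g^2)$. Recall that $\beta\le s$ here.
- If $k<d$, let $S=2X^{(d)}-1$, where $X^{(d)}$ is the last covariate, and let $E(Y\mid X,D)=\bar DS/2$. Then $\tau=g/3$ and $\sigma^2=4-g^2/9$.

In both cases the laws lie in $\mathcal P$, and $|S|\le1$. For a process $Z$, define
$$U=J^{-1/2}\sum_j\lambda_j\operatorname{sign}Z(\psi_j),\qquad \operatorname{sign}0=1.$$

Suppose first that $Z\sim\mathcal G(\tau,u/n)$ given $\lambda$. The summands are then i.i.d. signs with mean of order $\Delta/\sqrt{uJ}$. Thus $U$ converges in law to $\mathcal N(\mu,1)$, where $c\Delta/\sqrt u\le\mu\le C\Delta/\sqrt u$. For large $K$,
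$$E\sin U\to e^{-1/2}\sin\mu\ge c_u\Delta.$$

Suppose instead that $Z$ is a randomization of the sample. Given the sample and $Z$, the $\lambda_j$ are independent, with means
$$\tanh\sum_i\operatorname{artanh}\{c_n\psi_j(X_{1i})S_i\}.$$
The absolute values of these means sum to at most $2nc_n$. So $\lambda$ can be coupled with fair signs $\lambda'$, independent of $Z$, such that $E\sum_j|\lambda_j-\lambda_j'|\le2nc_n$.

The statistic built from $\lambda'$ is symmetric. Hence
$$|E\sin U|\le2nc_nJ^{-1/2}\to2\Delta K^{-1/2}.$$
For large $K$ the two expectations of $\sin U$ stay apart. The total variation error, averaged over $\lambda$, is therefore bounded away from zero. $\square$

### 6.4 Proofs of Theorems 3 and 4

*Theorem 3, part 1.* The score $S$ is bounded and $E_0(S\mid X_1)=0$. So, for small $g$, $P_g$ is a probability law with the same $f$.

The function $S_X:=E_0(S\mid X,D)=(m_1-m_0-\tau_0)/\sigma_0^2$ does not depend on $D$, so the propensity score is also unchanged. By double robustness, $\Psi_0$ remains conditionally unbiased for the CATE under $P_g$. Therefore
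$$\tau_{P_g}=E_g(\Psi_0\mid X_1)=\tau_0+g\,E_0(\Psi_0S\mid X_1)=\tau_0+g.$$

The density of $X$ is multiplied by $1+gS_X$. For $i=1,2$,
$$E_g(Y^i\mid X,D)=\frac{E_0(Y^i\mid X,D)+g\,E_0(Y^iS\mid X,D)}{1+gS_X}.$$
By regularity, all functions on the right have finite $\|\cdot\|_\beta$ norm. Products, division by functions bounded away from zero, and integration over coordinates are continuous in this norm.

Hence $m_t$ and $\sigma^2$ under $P_g$ converge in $\|\cdot\|_\beta$ to their values under $P_0$ as $\|g\|_\beta\to0$. Since $L'<L$ and $\gamma\le\beta$, part 1 holds for small $r$.

*Theorem 3, part 2.* Choose $h$, $\varepsilon$, the bins and $e$ as in Section 3, with $\bar s$ in place of $s$ and with only the conditions on $h$ imposed. Write $\Pi g=e^\top\theta_j$ on bin $j$. Since $\|g-\Pi g\|_\infty\le Ch^{\bar s}$, the Hellinger distance between $P_g^n$ and $P_{\Pi g}^n$ is $O(\sqrt n\,h^{\bar s})=o(1)$. It suffices to generate a sample from $P_{\Pi g}$.

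Subtract the known drift $\tau_0$ from the white noise, and evaluate it at $h^{-k}e$ on each bin. This gives independent normal vectors with means $\theta_j$ and known covariances
$$\frac{(1-\eta)v_0(x_j)}{nh^k}\{I+O(h^\gamma)\}.$$
Add noise to make the covariance exactly $(1-\eta/2)v_0(x_j)I/(nh^k)$.

A normal vector of known covariance can be split into two independent ones with the same mean, whose precisions sum to its own. Split each vector into parts with covariances $\omega_j^2I$ and $C_\eta\omega_j^2I$, where
$$\omega_j^2=\frac{(1-\eta/4)v_0(x_j)}{nh^k}.$$
Call the second part $\check\theta_j$, and put $\check g=e^\top\check\theta_j$ on bin $j$. For a large $C_0$, with probability $1-o(1)$, we have $|\theta_j-\check\theta_j|\le C_0\omega_j\sqrt{\log n}$ for all $j$ and $\|\check g\|_\infty\le2r$. Condition on such a pilot.

Draw the $n$ bin labels from their known law, and let $n_j$ be the counts. With overwhelming probability, $n_j=nh^kf(x_j)\{1+o(1)\}$ for all $j$.

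On bin $j$, the conditional law under $P_{\Pi g}$ has density $1+\theta\cdot y$ relative to the known conditional law under $P_{\check g}$, where
$$\theta=\frac{\theta_j-\check\theta_j}{\omega_j},\qquad y=\frac{\omega_j\,e\,S}{1+\check gS}.$$
Under the latter law $Ey=0$ and $|y|\le\varepsilon^2$. Since $E_0(S^2\mid X_1)=1/\sigma_0^2$,
$$n_jEyy^\top=(1-\eta/4)\{I+O(r)+o(1)\}\preceq(1-2\varepsilon)I$$
for small $r$ and large $n$.

The first part of the split vector, centered at $\check\theta_j$ and divided by $\omega_j$, is $\mathcal N(\theta,I)$. Lemma 3 turns it into the $n_j$ observations of bin $j$. The errors sum to $O(n^{-2})$ over the bins. This proves part 2. $\square$

*Theorem 4.* For the lower bound, compose any decision rule for the sample with the randomization of Theorem 3. The laws $P_g$ with $\tau_0+g\in\mathcal T_n$ belong to the class defining $R_n$. The loss lies in $[0,1]$, so the risk changes by at most the total variation error.

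For the upper bound, apply Theorem 1. With probability $1-o(1)$, uniformly over that class, $\hat v\le(1+2\eta)v_0$. Add independent centered white noise of intensity $\{(1+2\eta)v_0-\hat v\}/n$ to $Z$. The result is within $o(1)$ of $\mathcal G\{\tau,(1+2\eta)v_0/n\}$ in total variation. Every white noise rule can then be used with an extra risk of $o(1)$. $\square$

## References

Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. *J. Bus. Econom. Statist.* **33**, 485–505.

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* **18**.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* **68**, 333–382.

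Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**, 279–287.

Carter, A. V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. *Ann. Statist.* **35**, 1644–1673.

Fan, Q., Hsu, Y.-C., Lieli, R. P. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* **40**, 313–327.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11**, 1–36.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* **17**, 3008–3049.

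Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**, 793–816.

Lee, S., Okui, R. and Whang, Y.-J. (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. *J. Appl. Econometrics* **32**, 1207–1225.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

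Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957–1982.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89**, 846–866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305–1321.

Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of conditional average treatment effects and other causal functions. *Econom. J.* **24**, 264–289.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Ye, C., Guo, K. and Zhu, L. (2020). Doubly robust estimation for conditional treatment effect: a study on asymptotics. arXiv:2009.05711.
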